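# Integral input-to-state stable hybrid systems without computable gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system is integral input-to-state stable (iISS) if and only if it is 0-input uniformly globally asymptotically stable (0-UGAS) and has the uniform bounded energy bounded state (UBEBS) property for some gain. We show that this gain cannot in general be computed, even for *rational* systems, which are described by finitely many polynomial inequalities with rational coefficients. We construct a single rational system, with a polynomial flow map and an unbounded input set, that is iISS although each of its gains grows faster than every computable function. We also determine the exact complexity of iISS, UBEBS and practical iISS for rational systems with measurable inputs. Each is complete for the class $\Sigma^1_1(\mathcal O)$, and hence is neither $\Sigma^1_1$ nor $\Pi^1_1$. Both lower bounds also hold for rational differential equations with a continuous right-hand side. If the right-hand side is locally Lipschitz, iISS always comes with a computable UBEBS gain.

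## 1 Introduction

Hybrid systems, whose state may both flow and jump, are a common model for switched, sampled and event-triggered feedback loops. In the framework of [8] they are specified by a flow set, a flow map, a jump set and a jump map. Mild regularity of these data is enough for a robust stability theory of the unforced system.

When inputs are present, *integral input-to-state stability* (iISS) [19] bounds the state by a decaying term plus a function of the input energy $\int\gamma(|u|)$. The *gain* $\gamma$ decides which inputs count as small, and finding it is part of the problem. Smooth Lyapunov characterizations of iISS were given in [1] for locally Lipschitz equations and in [16] for hybrid systems under a convexity assumption. Extending [2], Liu and Russo [13] proved without that assumption that a hybrid system is iISS exactly when it is 0-UGAS and UBEBS. They also characterized iISS by local iISS together with practical iISS. Their iISS gain is the UBEBS gain plus a term obtained from the unforced system; see [9] for a related formula for time-varying equations.

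These results pass the choice of gain on to the UBEBS hypothesis. One would like to improve them by reading a gain off the data, or by replacing UBEBS with a condition that involves no unknown gain. This work shows how little is possible in that direction. We exhibit one finitely described iISS system whose gains all outgrow every computable function. We then prove matching upper and lower bounds on the logical complexity of iISS.

Stability is known to be undecidable for simple hybrid systems [4], and recently Lyapunov stability was shown to be undecidable for polynomial vector fields [12]. Upper bounds for numerically relaxed stability problems appear in [7]. Undecidability concerns a family of systems and does not prevent each stable member from having a computable estimate. We know of no earlier rational iISS system without a computable gain.

Several of our tools are borrowed. Encoding machines in piecewise affine maps is standard [11]. Running infinitely many steps in finite time comes from [3,5], and testing $\Sigma^1_1$ statements by recurrence from [10]. That a nonconvex flow may lack the limits of its chattering solutions goes back to [17], and the role of convexity in hybrid stability theory was shown in [6]. The step particular to iISS is to charge a machine's guesses as input pulses, so that a gain becomes a bound on an infinite branch of a tree.

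Section 2 gives the definitions and the main result. Section 3 proves the upper bounds and Section 4 constructs the examples. The main result is proved in Section 5 and discussed in Section 6.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb N=\{0,1,\dots\}$ and $s_+=\max\{s,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $f\in\mathbb N^{\mathbb N}$, put $f|n=(f(0),\dots,f(n-1))$. Sequences of equal length are compared entrywise. A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an $f\in\mathbb N^{\mathbb N}$ with every $f|n$ in the tree.

Let $X\subset\mathbb N$. A condition on integers and sequences is *arithmetical in* $X$ if it is obtained by integer quantifiers from a condition decidable with oracle $X$. It is $\Sigma^1_1(X)$ if it has the form "there is $h\in\mathbb N^{\mathbb N}$ such that $A$" with $A$ arithmetical in $X$. It is $\Pi^1_1(X)$ if its negation is $\Sigma^1_1(X)$. A function is *hyperarithmetic in* $X$ if its graph is in both classes. Such functions include all computable functions and the busy beaver function. We omit $X$ when it is empty.

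A set of integers is *complete* for a class if it belongs to the class and every set of integers in the class is its preimage under a computable map. A comparison function is computable from $X$ if its values at rational points can be approximated to any given accuracy with oracle $X$.

Fix an effective list $B_0,B_1,\dots$ of the primitive recursive trees, and let
$$\mathcal O=\{j: B_j\text{ has no branch}\}.$$
This is a version of Kleene's $\mathcal O$. The set $\mathcal O^X$ is defined in the same way with oracle $X$. We use the following facts from [18, Chapter 16], [15, Theorem 4D.3] and [20].

- **F1.** The classes $\Sigma^1_1(X)$ and $\Pi^1_1(X)$ are effectively closed under finite unions, finite intersections and integer quantifiers. Every $\Sigma^1_1(X)$ condition on $(e,g)\in\mathbb N\times\mathbb N^{\mathbb N}$ can be written as $\exists h\,\forall n\ P(e,g|n,h|n,X|n)$ with $P$ computable. Here $X$ is identified with its characteristic sequence.
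- **F2.** The set $\mathcal O^X$ is $\Pi^1_1(X)$-complete and is not $\Sigma^1_1(X)$. Every nonempty $\Sigma^1_1(X)$ subset of $\mathbb N^{\mathbb N}$ has an element computable from $\mathcal O^X$.
- **F3.** If $A(g,h)$ is $\Pi^1_1(X)$, then so is "$A(g,h)$ for some $h$ hyperarithmetic in $X$".
- **F4.** Real quantifiers can be effectively eliminated from Boolean combinations of polynomial inequalities with rational coefficients.

### 2.2 Hybrid systems

Consider a system with state $x\in\mathbb R^{n_x}$ and input $u\in\mathcal U\subset\mathbb R^{n_u}$,
$$
\mathcal H:\quad\begin{cases}\dot x\in\mathcal F(x,u)&(x,u)\in\mathcal C,\\ x^+\in\mathcal G(x,u)&(x,u)\in\mathcal D.\end{cases}\tag{1}
$$
We impose the *Standing Assumptions* of [13]. The sets $\mathcal U,\mathcal C,\mathcal D$ are closed. The maps $\mathcal F$ on $\mathcal C$ and $\mathcal G$ on $\mathcal D$ are outer semicontinuous and locally bounded, with nonempty values. The values of $\mathcal F$ are convex. A continuous differential equation is the case $\mathcal C=\mathbb R^{n_x}\times\mathcal U$, $\mathcal D=\emptyset$, with $\mathcal F$ single-valued.

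It suffices to consider solutions $(x,u)$ on compact hybrid time domains $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\le\dots\le t_{J+1}=T$. A solution starts in $\mathcal C\cup\mathcal D$. On each interval, $x$ is absolutely continuous, $u$ is measurable and essentially bounded, and the flow condition in (1) holds almost everywhere. The jump condition holds between consecutive intervals. We write $x_0=x(0,0)$ and $x_{\rm f}=x(T,J)$. As in [16], the energy counts the jumps that have been made:
$$
\|u\|^\gamma=\sum_{j=0}^J\int_{t_j}^{t_{j+1}}\gamma(|u(t,j)|)\,dt+\sum_{j=0}^{J-1}\gamma(|u(t_{j+1},j)|).
$$

**Definition 1.** The system is *rational* if $\mathcal U$ and the graphs of $\mathcal F$ and $\mathcal G$ are finite Boolean combinations of polynomial inequalities with rational coefficients.

We identify a rational system with an integer coding its description. By F4, the Standing Assumptions are decidable from this code.

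### 2.3 Stability definitions

All properties refer to the origin.

**Definition 2.** Let $\gamma\in\mathcal K$ and $p\ge0$. The system is *$p$-practically iISS with gain $\gamma$* if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that all solutions satisfy
$$|x_{\rm f}|\le\beta(|x_0|,T+J)+\chi(\|u\|^\gamma)+p.\tag{2}$$
It is *iISS* if this holds with $p=0$. It is *0-UGAS* if (2) with $p=0$ holds for $u=0$. It is *$l$-locally iISS* if (2) with $p=0$ holds whenever $|x_0|\le l$ and $\|u\|^\gamma\le l$. It is *UBEBS with gain $\gamma$* if there are $\alpha,\kappa\in\mathcal K_\infty$ and $c>0$ such that all solutions satisfy
$$\alpha(|x_{\rm f}|)\le\kappa(|x_0|)+\|u\|^\gamma+c.\tag{3}$$
When $\gamma$ or $p$ is not mentioned, the property is required for some choice of it.

Using $\beta(\cdot,T+J)$ is equivalent to using a $\mathcal{KLL}$ function [13, Section 4.1]. Majorizing a bound by a continuous increasing function shows that $\gamma$ is a UBEBS gain if and only if
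$$\sup\{|x_{\rm f}|:\ |x_0|\le R,\ \|u\|^\gamma\le R\}<\infty\quad\text{for every }R.\tag{4}$$
In particular, every iISS gain and every practical iISS gain is a UBEBS gain.

Our main result is the following.

**Theorem 3.** *For rational hybrid systems satisfying the Standing Assumptions:*

1. *There is an iISS system with the following property. If $\gamma$ is any of its UBEBS gains and $h:\mathbb N\to\mathbb N$ is computable, or merely hyperarithmetic in $\mathcal O$, then $\gamma(j)>h(j)$ for all large $j$.*
2. *The sets of iISS systems, of UBEBS systems and of practically iISS systems are each $\Sigma^1_1(\mathcal O)$-complete.*
3. *Every iISS system satisfies (2) with $p=0$ and with $\beta,\chi,\gamma$ computable from $\mathcal O^{\mathcal O}$.*
4. *Every iISS differential equation with $\mathcal U=\mathbb R^{n_u}$ and a locally Lipschitz right-hand side has a computable UBEBS gain.*

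*Item 1 and the hardness in item 2 hold in a fixed dimension, for systems that are 0-UGAS and $1$-locally iISS with every gain, within each of these classes:*

- *(P) systems with a polynomial flow map and the jump map $x^+=0$;*
- *(C) differential equations with $\mathcal U=\mathbb R^{n_u}$ and a continuous right-hand side.*

Item 3 shows how close item 1 is to the limit, and item 4 shows that continuity cannot be replaced by local Lipschitz continuity in (C). The size of the gain does not come from fast growth of the data. In our examples the velocity is bounded in $u$, locally uniformly in $x$.

## 3 Upper bounds

The first lemma rests on the fact that one solution sees the gain only on a bounded interval, and only up to a small error. We code comparison functions by rational approximations of their values at rational points. Being the code of a function of a given class is an arithmetical condition.

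**Lemma 4.** *The statement that (2) holds for all solutions is arithmetical in $\mathcal O$, as a condition on the codes of $\mathcal H,\beta,\chi,\gamma,p$. The same is true of (3).*

*Proof.* Consider tuples $(N,\psi,s_0,s_1,s_2,s_3)$, where $N\in\mathbb N$, the $s_i$ are nonnegative rationals, and $\psi\ge0$ is a continuous piecewise linear function on $[0,N]$ with rational data. Call the tuple *realized* if some solution satisfies
$$|u|\le N,\quad |x_0|\le s_0,\quad T+J\ge s_1,\quad \|u\|^\psi\le s_2,\quad |x_{\rm f}|\ge s_3 .$$
A solution is specified by finitely many real numbers and by the $L^1$ functions $u,\dot x$ on finitely many intervals. Code these functions by rapidly convergent sequences of rational step functions. If the graph of $\mathcal F$ is empty, no flow is possible. Otherwise the flow condition says that the distance from $(x,u,\dot x)$ to this closed graph has integral zero. That distance is 1-Lipschitz, and it is computable by F4. All requirements are therefore arithmetical in the code of the solution. Hence being realized is $\Sigma^1_1$, and by F2 it is decidable with oracle $\mathcal O$.

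Now (2) fails for some solution if and only if some realized tuple satisfies
$$\psi\ge\gamma\ \text{ on }[0,N],\qquad s_3>\beta(s_0,s_1)+\chi(s_2)+p .\tag{5}$$
Sufficiency follows from monotonicity. For necessity, take a solution violating (2) and let $N$ bound its input. Choose $\psi\ge\gamma$ uniformly close to $\gamma$ on $[0,N]$. Since $T+J<\infty$, the energy $\|u\|^\psi$ is close to $\|u\|^\gamma$, and continuity gives suitable rationals $s_i$.

Condition (5) is arithmetical in the codes, which proves the first claim. For (3), replace the last inequality in (5) by $\alpha(s_3)>\kappa(s_0)+s_2+c$. ∎

For Lipschitz equations a gain can be built one spherical shell at a time.

**Lemma 5.** *If a rational equation $\dot x=F(x,u)$ with $F$ locally Lipschitz on $\mathbb R^{n_x}\times\mathbb R^{n_u}$ is iISS, then it has a computable UBEBS gain.*

*Proof.* By [1, Theorem 1] there is a smooth, positive definite, radially unbounded $V$ with $\nabla V\cdot F(x,u)\le-\rho(|x|)+\lambda(|u|)$, where $\rho$ is positive definite and $\lambda\in\mathcal K$.

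Given integers $i,R_i\ge1$, we claim that there are an integer $R_{i+1}>R_i$ and a rational polynomial $V_i$ such that:

- $V_i<0$ on $|x|=R_i$, and $V_i>1$ on $|x|=R_{i+1}$;
- on the shell $R_i\le|x|\le R_{i+1}$, we have $\nabla V_i\cdot F(x,0)<0$, and $\nabla V_i\cdot F(x,u)<2^{-i}$ for $|u|\le i$.

Indeed, $\epsilon(V-1-\max_{|x|=R_i}V)$ has these properties if $\epsilon\lambda(i)<2^{-i}$ and $R_{i+1}$ is large. They persist under $C^1$ approximation on the shell. By F4 they are decidable for polynomials, so a search starting from $R_1=1$ computes all $R_i$ and $V_i$.

Let $\gamma_i(s)$ be the maximum of $(\nabla V_i\cdot F(x,u))_+$ over the $i$th shell and $|u|\le s$. This function is continuous, nondecreasing and computable. It vanishes at $0$ and is at most $2^{-i}$ on $[0,i]$. Thus $\gamma(s)=s+\sum_i\gamma_i(s)$ is a computable $\mathcal K_\infty$ function. Crossing the $i$th shell outwards raises $V_i$ by more than $1$, so it takes $\gamma$-energy more than $1$. This gives (4). ∎

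## 4 Systems whose gains bound the branches of a tree

Let $\mathcal T_0,\mathcal T_1,\dots$ be an effective list of the $\Pi^1_1$ trees. To obtain $\mathcal T_k$, take the $k$th $\Pi^1_1$ set of finite sequences and keep the sequences all of whose initial segments belong to it. Define
$$\mathcal W_k=\{\nu:\ \text{no }\mu\in\mathcal T_k\text{ of the same length as }\nu\text{ satisfies }\mu\le\nu\}.$$
This set of finite words is $\Sigma^1_1$, uniformly in $k$. It has two properties, the second by König's lemma.

- **W1.** If $f$ is a branch of $\mathcal T_k$ and $\nu\in\mathcal W_k$, then $\nu_i<f(i)$ for some $i$.
- **W2.** If no initial segment of $g\in\mathbb N^{\mathbb N}$ lies in $\mathcal W_k$, then $\mathcal T_k$ has a branch $f\le g$.

Our systems can keep growing only by making laps around a circuit. A lap requires choosing a word $\nu\in\mathcal W_k$ and applying, for each $i$, an input of height $2^i$ for a time of order $2^{-\nu_i}$. By W1 and W2, a gain makes all laps expensive essentially when it dominates a branch.

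### 4.1 Technical tools for the construction

**A machine.** A nondeterministic counter machine has finitely many control states and finitely many counters. Each instruction changes the control state and increments a counter, decrements a positive counter, or checks that a counter is zero. Several instructions may apply, or none. Such machines can evaluate every computable function [14]. Some states are *accepting*. A run is *fair* if it is infinite and visits accepting states infinitely often.

By F1 there is a computable $P$ such that $\nu\in\mathcal W_k$ if and only if $\exists h\,\forall n\ P(k,\nu,h|n)$. Fix one machine that starts with $k$ in its third counter and $0$ in the others, and works in two phases.

1. For $i=0,1,\dots$, it either passes to phase 2 or chooses $\nu_i$ by counting up for an arbitrary number of steps. After choosing $\nu_i$, it visits a special *toll state* once, with $(i,\nu_i)$ in its first two counters, and stores $\nu_i$.
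2. For $n=0,1,\dots$, it evaluates $P(k,\nu,h|n)$ and gets stuck if this is false. Otherwise it visits an accepting state and chooses $h(n)$ by counting up.

The only other accepting state is the initial state, which is never revisited. Thus every fair run completes phase 1 with a word $\nu\in\mathcal W_k$, and every word of $\mathcal W_k$ arises from a fair run.

Encode a configuration as a point $y$ of a unit cube. A counter with value $c_i$ is stored as $y_i=2^{-c_i}$, for $i\ge1$. One further coordinate stores the control state as one of finitely many rationals. An extra coordinate $y_0$ is called the *token*.

Let $S$ be the set of pairs $(y,\hat y)$ in the cube related by an instruction, as follows. An increment is $\hat y_i=y_i/2$, a decrement is $\hat y_i=2y_i$, and a zero check is $y_i=1$. The other counters are unchanged, and the control coordinates are those of the instruction. The token obeys $\hat y_0=2y_0$, unless $y$ is in an accepting state, in which case $\hat y_0$ is free. The set $S$ is a finite union of compact rational polyhedra. Let $y^{(k)}$ encode the initial configuration, with token $1$.

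**The machine as a curve.** Let $\zeta=(\phi,y,\hat y,s)$, where $\phi\in\mathbb R^2$, the points $y,\hat y$ lie in the cube, and $|s|\le1$. We define four compact sets $Q_1,\dots,Q_4$ of pairs $(\zeta,\zeta')$. In $Q_q$, the point $\phi$ lies on the unit circle in the closed $q$th quadrant, $\phi'=(-\phi_2,\phi_1)$, and all components of $y',\hat y',s'$ lie in $[-1,1]$. In addition,
$$
\begin{aligned}
Q_1:&\quad y'=0;\\
Q_2:&\quad y'=\hat y'=0,\quad (y,\hat y)\in S,\quad |s|\le y_0,\quad |s'|=1;\\
Q_3:&\quad \hat y'=0;\\
Q_4:&\quad y'=\hat y'=0,\quad y=\hat y .
\end{aligned}
$$
Put $\zeta_k=((1,0),y^{(k)},y^{(k)},0)$. A locally absolutely continuous curve $\zeta(\theta)$, $\theta\ge0$, is *admissible* if $\zeta(0)=\zeta_k$ and $(\zeta,d\zeta/d\theta)\in\bigcup_qQ_q$ almost everywhere.

**Lemma 6.** *Every admissible curve encodes a fair run: during the second quarter of revolution $j=0,1,\dots$ of $\phi$, the point $y$ is constant and encodes the $j$th configuration. Every fair run is encoded by an admissible curve.*

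*Proof.* We have $\phi=(\cos\theta,\sin\theta)$. In revolution $j$, the point $y$ has a constant value $y^j$ during the first two quarters. The point $\hat y$ is constant during the last three quarters, and $Q_4$ shows that its value is $y^{j+1}$. Thus $(y^j,y^{j+1})\in S$.

The token $y^j_0$ is positive. Otherwise $s$ would vanish throughout the second quarter while $|s'|=1$ almost everywhere. A positive token cannot double forever within $[0,1]$, so accepting states recur.

Conversely, take a fair run. After each accepting state, set the token to $2^{-n}$, where $n$ is the number of doublings before the next accepting state. Move $\hat y$ linearly in the first quarter and $y$ linearly in the third. This respects the speed limit because $\pi/2>1$. In the second quarter let $s$ be a sawtooth from $0$ to $0$ with slopes $\pm1$ and height at most the token. ∎

**The circuit.** We compress the whole curve into unit length and close it up with a return arc. Let $\eta=(\sigma,Y,\varrho)$, with $\sigma,\varrho$ scalar and $Y$ of the same dimension as $\zeta$. Let $\mathcal M_k$ be the set of $(\eta,v,u_0,a)$, with $u_0,a\ge0$, that have one of the following forms for some $\sigma\in[0,1]$:

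- **Rise:** $\eta=(\sigma,\sigma\zeta_k,\sigma(1-\sigma))$ and $v=(1,\zeta_k,1-2\sigma)$.
- **Fall:** $\eta=(\sigma,\sigma\zeta,0)$ and $v=(-1,\zeta'-\zeta,0)$ for some $q$ and some $(\zeta,\zeta')\in Q_q$. If $q=2$ and $y$ is in the toll state, we also require
$$u_0y_1\ge1,\qquad a\,y_2\le\sigma.\tag{6}$$

The toll and non-toll parts of $Q_2$ are both compact. Hence $\mathcal M_k$ is a finite union of projections of closed sets along compact variables, and so it is closed. By F4 it has a rational description computable from $k$. Fix an integer $b$, independent of $k$, that bounds $|v|$ on $\mathcal M_k$.

A *motion* is a tuple of functions $(\eta,v,u_0,a)$ on a compact time interval, with $\eta$ absolutely continuous and the others bounded and measurable. We require $u_0,a\ge0$, $\dot\eta=av$, and $(\eta,v,u_0,a)\in\mathcal M_k$ at almost every time with $a>0$. Here $a$ is the speed along the circuit and $u_0$ is the height of the pulse.

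**Lemma 7.**

*(i) Let $f$ be a branch of $\mathcal T_k$ and let $\gamma\in\mathcal K$ satisfy $\gamma(2^i)\ge2^{f(i)}$ for all $i$. Then every motion satisfies $\int a\,dt\le2\int\gamma(u_0)\,dt+4$.*

*(ii) Let $\nu=(\nu_0,\dots,\nu_{n-1})\in\mathcal W_k$. There are a Lipschitz curve $\tilde\eta(\tau)$, $\tau\in[0,2]$, from $0$ to $0$, disjoint compact intervals $I_0,\dots,I_{n-1}$, and smooth functions $a_i:I_i\to(0,1]$ with*
$$\int_{I_i}\frac{d\tau}{a_i}=\frac\pi2\,2^{-\nu_i},$$
*such that the following holds almost everywhere. On $I_i$ we have $(\tilde\eta,\tilde\eta',2^i,a_i)\in\mathcal M_k$. Outside these intervals, $(\tilde\eta,\tilde\eta',0,a)\in\mathcal M_k$ for every $a\ge0$.*

*Proof.* (i) Let $\tau(t)$ be the integral of $a$ up to time $t$. Since $|\dot\eta|\le ba$, we can write $\eta(t)=\tilde\eta(\tau(t))$ with $\tilde\eta$ Lipschitz. The map $\tau$ sends null sets, and the set $\{a=0\}$, to null sets. So for almost every $\tau$ the pair $(\tilde\eta,\tilde\eta')$ has the rise form or the fall form. In particular $|d\sigma/d\tau|=1$ almost everywhere.

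On an interval where $0<\sigma<1$, continuity forces $\varrho$ to be either always $\sigma(1-\sigma)$ or always $0$. The curve therefore alternates between rising from $0$ to $(1,\zeta_k,0)$ and falling back to $0$. Call a rise followed by a fall a *lap*. A lap has $\tau$-length $2$, and the motion contains at least $\frac12\int a\,dt-2$ complete laps.

During the fall of a lap, put $\theta=-\ln\sigma$ and $\zeta=Y/\sigma$. Then $d\zeta/d\theta=dY/d\tau+\zeta$, so $\zeta$ is admissible. By Lemma 6 it encodes a fair run, with some word $\nu\in\mathcal W_k$. By W1 there is an $i$ with $\nu_i<f(i)$.

Consider the second quarter of the revolution at the corresponding toll state. There $y_1=2^{-i}$ and $y_2=2^{-\nu_i}$. At almost every time in this quarter with $a>0$, (6) gives
$$u_0\ge2^i,\qquad \dot\theta=a/\sigma\le2^{\nu_i}.$$
Since $\theta$ increases by $\pi/2$, these times have measure at least $2^{-\nu_i}$. The lap thus contributes at least $2^{f(i)-\nu_i}\ge1$ to $\int\gamma(u_0)\,dt$. This proves (i).

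(ii) Take an admissible curve $\zeta$ encoding a fair run with word $\nu$. Follow the rise for $\tau\in[0,1]$. Then put $\sigma=2-\tau$ and $\tilde\eta=(\sigma,\sigma\zeta(-\ln\sigma),0)$, with value $0$ at $\tau=2$.

Let $I_i$ correspond to the second quarter at the $i$th toll visit, and put $a_i=\sigma/y_2$ there. Then (6) holds with $u_0=2^i$. Moreover $d\tau/a_i=y_2\,d\theta$, which gives the stated integral. Finally, the second counter is at most $j$ in revolution $j$. So $\sigma\le e^{-2\pi j}\le2^{-j}\le y_2$ there, and $a_i\le1$. ∎

### 4.2 The two families of systems

Take the input $u=(u_0,w,v)$ in $\mathcal U=[0,\infty)\times[0,1]\times\{|v|\le b\}$. The differential equation $\mathcal E_k$ has state $x=(r,\eta,z)$, with $r,z$ scalar, and is given by
$$
\begin{aligned}
\dot r&=(a-1)r,\qquad\qquad a:=w\,(r-1)_+\,(1-|z|)_+,\\
\dot\eta&=av-(1-r)_+\,\eta,\\
\dot z&=a\Big(|z|^{1/2}+\operatorname{dist}\big((\eta,v,u_0,a),\mathcal M_k\big)\Big)-(1-r)_+\,z .
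\end{aligned}\tag{7}
$$
The right-hand side is continuous, and only the factor $|z|^{1/2}$ is not locally Lipschitz. It is bounded in $u$, locally uniformly in $x$, because the rise form places no restriction on $u_0$.

The hybrid system $\mathcal H_k$ has state $(r,\eta)$ and the polynomial flow map
$$\dot r=(a-1)r,\qquad \dot\eta=av,\qquad a:=w(r-1).$$
Its flow set is given by $r\ge1$ together with the condition that $a=0$ or $(\eta,v,u_0,a)\in\mathcal M_k$. Its jump set is the whole space and its jump map is $x^+=0$. The flows of $\mathcal H_k$ are exactly the solutions of (7) with $z\equiv0$ and $r\ge1$.

Both systems satisfy the Standing Assumptions. Both are rational, with codes computable from $k$ and dimensions independent of $k$.

**Lemma 8.** *The following hold for $\mathcal E_k$ and for $\mathcal H_k$.*

*(a) The system is 0-UGAS, and it is $1$-locally iISS with every gain.*

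*(b) If $f$ is a branch of $\mathcal T_k$ and $\gamma\in\mathcal K$ satisfies $\gamma(2^i)\ge2^{f(i)}$ for all $i$, then the system is iISS with gain $\gamma$.*

*(c) If $\gamma$ is a UBEBS gain, then there are a branch $f$ of $\mathcal T_k$ and an integer $\ell$ such that*
$$f(i)\le i+\ell+\log_2\max\{1,\gamma(2^i+b+1)\}\quad\text{for all }i.\tag{8}$$

*Proof.* We begin with an estimate for an arbitrary solution of (7) on $[0,T]$. Put $A=\int_0^Ta\,dt$. Since $\dot r<0$ for $0<r<2$, the times with $r>1$ form an initial interval. Outside this interval $a=0$.

Let $t_*=A+\ln\max\{1,|r(0)|\}$. We have $|r(t)|\le e^{A-t}|r(0)|\le e^{t_*-t}$, and therefore
$$\int_0^T(1-r)_+\,dt\ge T-t_*-1 .$$
While $r>1$, the norm of $\eta$ grows by at most $bA$, and $|z|\le\max\{|z(0)|,1\}$. This stage occurs only if $|x_0|>1$. Afterwards $(\eta,z)$ decays at rate $(1-r)_+$. Hence
$$|(\eta,z)(T)|\le(2+bA)\,|x_0|\,e^{1+t_*-T}.$$
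Consequently, for a constant $c_0$ depending only on $b$,
$$|x(T)|\le c_0\,(|x_0|+|x_0|^2)\,e^{-T}e^{c_0A}.\tag{9}$$
After its first jump, a solution of $\mathcal H_k$ stays at the origin. So (9) also holds for $\mathcal H_k$, with $T+J$ in place of $T$.

(a) If $u=0$ or $|x_0|\le1$, then $A=0$, and (9) gives the claim.

(b) It remains to bound $A$. While $r>1$, we have $\dot z\ge a|z|^{1/2}\ge0$, and $a=0$ when $|z|\ge1$. The times with $0<|z|<1$ thus contribute at most $\int_{-1}^1|z|^{-1/2}dz=4$ to $A$.

The times with $r>1$ and $z=0$ form an interval. On it $\dot z=0$ almost everywhere, so the distance in (7) vanishes at almost every time with $a>0$. On this interval the solution is therefore a motion. Lemma 7(i) gives $A\le2\|u\|^\gamma+8$.

By (9), there is a constant $c_1$ such that $|x_{\rm f}|\le D(1+E)$, where
$$D=c_1(|x_0|+|x_0|^2)e^{-(T+J)},\qquad E=e^{c_1\|u\|^\gamma}-1 .$$
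Since $D(1+E)\le D+D^2+E^2$, estimate (2) holds with $p=0$.

(c) Let $m(i)$ be the least natural number with $2^{m(i)}\ge\gamma(2^i+b+1)$. For $\ell\in\mathbb N$, put $g_\ell(i)=m(i)+i+\ell$. If some $g_\ell$ has no initial segment in $\mathcal W_k$, then W2 gives a branch $f\le g_\ell$. This is (8), with $\ell+1$ in place of $\ell$.

Suppose instead that every $g_\ell$ has an initial segment $\nu^\ell\in\mathcal W_k$. Concatenate the laps of Lemma 7(ii) for $\nu^0,\nu^1,\dots$ into a curve $\tilde\eta(\tau)$, $\tau\ge0$. We traverse it with
$$z=0,\qquad v=\tilde\eta'(\tau),\qquad r=e^{10+\tau-t},\qquad dt/d\tau=1/a,\qquad t(0)=0 .$$
On the toll intervals take $u_0=2^i$ and $a=a_i$. Elsewhere take $u_0=0$ and $a=r-1$. Put $w=a/(r-1)$.

The toll intervals take a total time of at most
$$\sum_{\ell,i\ge0}\frac\pi2\,2^{-i-\ell}=2\pi .$$
As long as $t\le9$, we have $r-1\ge e^{1+\tau}-1\ge e^\tau\ge1$. So $w\in[0,1]$, and the time spent outside the toll intervals is at most $\int_0^\infty e^{-\tau}d\tau=1$. It follows that $t\le2\pi+1<9$ for all $\tau$. The construction therefore continues through all laps, and $r\to\infty$.

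Any finite number of laps gives a solution of both $\mathcal E_k$ and $\mathcal H_k$, with a bounded input. All these solutions have the same initial state. Their energy is at most
$$\gamma(b+1)+\sum_{\ell,i\ge0}\frac\pi2\,2^{-g_\ell(i)}\,\gamma(2^i+b+1)\le\gamma(b+1)+2\pi .$$
This contradicts (4). ∎

To obtain an equation in class (C), compose (7) with the nearest-point projection onto the convex set $\mathcal U$. This projection has a rational description, fixes $\mathcal U$, and does not increase $|u|$. So Lemma 8 remains true.

## 5 Proof for the main result

We need one more lemma, which converts a $\Sigma^1_1(\mathcal O)$ condition into a $\Pi^1_1$ tree.

**Lemma 9.** *Let $Z\subset\mathbb N\times\mathbb N^{\mathbb N}$ be $\Sigma^1_1(\mathcal O)$, with sections $Z_e$. There is a computable map $e\mapsto k(e)$ such that $\mathcal T_{k(e)}$ has a branch if and only if $Z_e\neq\emptyset$. Moreover, every branch $f$ satisfies $f\ge g$ for some $g\in Z_e$.*

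*Proof.* By F1, $g\in Z_e$ if and only if $\exists h\,\forall n\ P(e,g|n,h|n,\mathcal O|n)$ for a computable $P$.

Read each entry $f(i)$ as a quadruple $(g(i),h(i),\xi(i),\omega(i))$ with $\xi(i)\in\{0,1\}$, using a computable bijection for which $f(i)\ge g(i)$. Split $\omega$ computably into infinitely many disjoint subsequences $\omega_0,\omega_1,\dots$. Admit $f|n$ if $P(e,g|n,h|n,\xi|n)$ holds and, for every $j<n$:

- if $\xi(j)=1$, then $j\in\mathcal O$;
- if $\xi(j)=0$, then the initial segment of $\omega_j$ determined by $f|n$ lies in $B_j$.

This condition is $\Pi^1_1$, uniformly in $e$. Let $\mathcal T_{k(e)}$ consist of the sequences all of whose initial segments are admitted.

Along a branch, $\xi(j)=1$ implies $j\in\mathcal O$. If $\xi(j)=0$, then $\omega_j$ is a branch of $B_j$, so $j\notin\mathcal O$. Thus $\xi$ is the characteristic sequence of $\mathcal O$, and $g\in Z_e$. Conversely, any $g\in Z_e$ can be completed to a branch by choosing $h$, this sequence $\xi$, and a branch of $B_j$ for each $j\notin\mathcal O$. ∎

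*Proof of item 1.* Let $Z$ be the set of $g\in\mathbb N^{\mathbb N}$ such that every function hyperarithmetic in $\mathcal O$ is eventually at most $g$. There are only countably many such functions, so $Z\ne\emptyset$. By F3, applied to the complement, $Z$ is $\Sigma^1_1(\mathcal O)$.

Lemma 9 gives a tree $\mathcal T_k$ that has a branch, and each of whose branches dominates an element of $Z$. By Lemma 8(b), the systems $\mathcal E_k$ and $\mathcal H_k$ are iISS.

Let $\gamma$ be a UBEBS gain of either system, and take $f,\ell$ as in (8). Let $h$ be hyperarithmetic in $\mathcal O$. So is
$$h^*(i)=2i+\max\{h(j):j\le2^{i+2}\},$$
and hence $f(i)\ge h^*(i)$ for all large $i$. If $i$ is large and $2^{i+1}\le j\le2^{i+2}$, then $j\ge2^i+b+1$, and (8) gives
$$\log_2\max\{1,\gamma(j)\}\ge f(i)-i-\ell\ge h(j)+i-\ell>h(j).$$
Thus $\gamma(j)>h(j)$ for all large $j$. ∎

*Proof of item 2.* Each of the three properties asserts the existence of comparison functions and constants satisfying (2) or (3). By Lemma 4, each is $\Sigma^1_1(\mathcal O)$.

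For hardness, let $X\subset\mathbb N$ be $\Sigma^1_1(\mathcal O)$ and apply Lemma 9 to $Z=X\times\mathbb N^{\mathbb N}$. If $e\in X$, then $\mathcal E_{k(e)}$ and $\mathcal H_{k(e)}$ are iISS by Lemma 8(b), so they are also practically iISS and UBEBS. If $e\notin X$, they are not UBEBS by Lemma 8(c), so they have none of the three properties. ∎

*Proof of items 3 and 4.* For an iISS system, the codes of the triples $(\beta,\chi,\gamma)$ satisfying (2) with $p=0$ form a nonempty set. By Lemma 4 this set is arithmetical in $\mathcal O$. By F2 it has an element computable from $\mathcal O^{\mathcal O}$, which proves item 3. Item 4 is Lemma 5. The final assertion of the theorem follows from Section 4.2 and Lemma 8(a). ∎

**Remark 10.** The inputs in Lemma 8(c) have switching times that accumulate at the end of each lap. This is not needed to exclude computable gains.

By F3, the sequences that eventually dominate all hyperarithmetic functions form a $\Sigma^1_1$ set. By F1, they are the first components of the branches of a computable tree. For a computable tree, replace phase 2 by a decision of whether $\nu\in\mathcal W_k$, and enter a final, non-accepting state if so. Add to $Q_4$ the pairs $(\zeta,0)$ for which $\phi$ is in the fourth quadrant and $y=\hat y$ is in the final state.

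There are now no fair runs. So an admissible curve makes finitely many revolutions, encodes a run that reaches the final state, and comes to rest. Lemmas 7 and 8 hold with the same proofs, and each lap in Lemma 8(c) uses an input with finitely many smooth pieces. Thus item 1, for hyperarithmetic $h$, holds even if UBEBS is required only for such inputs.

## 6 Discussion and conclusion

Each characterization in [13] splits iISS into two conditions. In our examples, 0-UGAS and local iISS always hold with elementary estimates, and all the difficulty lies in UBEBS or practical iISS. Even there, the functions $\beta$ and $\chi$ in Lemma 8(b) are elementary. Only the gain is not.

Theorem 3 also limits the form of any further characterization under the Standing Assumptions. By (4), UBEBS with a prescribed computable gain is a $\Pi^1_1$ condition. The existence of a smooth function satisfying pointwise Lyapunov inequalities is a $\Sigma^1_1$ condition. Every combination of $\Sigma^1_1$ and $\Pi^1_1$ conditions by logical connectives and integer quantifiers is arithmetical in $\mathcal O$. By item 2 and F2, no such combination is equivalent to iISS. In this sense the form of UBEBS, which asks for a function and then tests it against all solutions, cannot be simplified.

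The examples use inputs of unbounded height and velocity sets that are not convex as the input varies. They therefore do not conflict with the converse theorems of [1,16]. We have not tried to minimize their dimension. It would be interesting to know the least dimension in which a rational iISS system can lack a computable gain.
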